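# Which communities does significance-based search find in a sparse weighted network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Significance-based community extraction repeatedly replaces a set of nodes by the nodes significantly connected to it, and reports the fixed points. For CCME, the method of Palowitch, Bhamidi and Nobel, the communities of a weighted stochastic block model are known to be fixed points once the average degree $\lambda$ is much larger than $\log n$. We ask which fixed points the method actually reaches. We give a formula for the destination of the search, valid simultaneously for all initial sets apart from explicit boundary cases. The output of CCME is a step function of the degree, which can change at the scales $n^{1/2},n^{1/3},\dots$. For almost all model parameters it eventually collapses: below some power of $n$, and away from these scales, all $n$ searches end at one set, determined by a Perron eigenvector. The communities outside this set are reported as background. With two unequal communities and signal in the weights alone, the collapse occurs at $\sqrt n$. We also describe the search at the transition scales, and give an initialization that recovers every community when $\lambda\gg\log n$.

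## 1. Introduction

Community extraction methods look for the communities of a network one at a time. This allows communities to overlap, and leaves some nodes unassigned, as "background". One family of such methods is built on hypothesis tests (Lancichinetti et al., 2011; Wilson et al., 2014; Gibbs et al., 2022). Nodes are tested for association with a candidate set, the set is updated, and the process is repeated. The same design has been used for correlation mining (Dewaskar et al., 2020).

Palowitch, Bhamidi and Nobel (2018), henceforth PBN, developed this approach for weighted networks. Their method, CCME, tests against a null called the continuous configuration model. They proved that the communities of a weighted block model are fixed points of the update when the average degree $\lambda$ satisfies $\lambda/\log n\to\infty$. This holds even if the edges carry no signal and only the weights do.

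A fixed point is useful only if the search arrives at it. The theory in PBN concerns deterministic initial sets of linear size, whereas CCME starts from data-dependent sets of about $\lambda$ nodes. To our knowledge, the question of where these searches end has not been studied. The answer can be far from the planted structure. Take communities with 60% and 40% of the nodes, and let $\lambda=n^\gamma$ with $0<\gamma<1$ and $1/\gamma$ not an integer.

- Suppose edges are three times as likely within communities as between them. CCME finds both communities if $\gamma>1/3$. If $\gamma<1/4$ it finds only the **larger**, however strong the signal in the weights.
- Suppose only the weights carry signal. CCME finds both communities if $\gamma>1/2$. If $\gamma<1/2$ it finds only the **smaller**.

In each case the missing community is a fixed point, and all its nodes are reported as background.

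This article makes three contributions: (i) a description of the basins of attraction of the search, uniform over initial sets; (ii) a determination of the output of CCME as a function of the degree, which shows that collapse to a single set is the generic behavior in sparse networks; and (iii) a proof that different initial sets, with the same update, recover every community.

### 1.1 Paper organization

Sections 2 and 3 recall the model and the algorithm. Section 4 treats arbitrary initial sets, and Section 5 those used by CCME. Section 6 works out the examples above. Section 7 discusses what remains open. Proofs are in the appendices.

### 1.2 Notation and terminology

A network on $N=\{1,\dots,n\}$ has adjacency matrix $A$ and weight matrix $W$. Their row sums are the degrees $d(u)$ and strengths $s(u)$, with totals $d_T$ and $s_T$. For a vector $\mathbf x$, put $r_{uv}(\mathbf x)=x(u)x(v)/\sum_w x(w)$. We write $\mathbf 1_B$ for the indicator vector of $B$, and $\bar\Phi$ for the standard normal upper tail. "With high probability" (w.h.p.) means with probability tending to one. Limits may be taken along a subsequence of $n$. Constants in $O(\cdot)$ and $\asymp$ do not depend on $n$, on nodes, on sets, or on the number of updates.

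## 2. The weighted stochastic block model

### 2.1 Model statement

The nodes are partitioned into $K\ge2$ communities, or blocks, $C_1,\dots,C_K$. Node $u$ has a label $c(u)$ and propensities $\phi_u,\psi_u$, with $\sum\phi_u=\sum\psi_u=n$. Its *type* is $\tau_u=(c(u),\phi_u,\psi_u)$. Let $P$ and $M$ be fixed symmetric $K\times K$ matrices with positive entries, and let $H$ be their entrywise product. Independently over pairs $u<v$,

$$\mathbb P(A_{uv}=1)=\rho\,\phi_u\phi_vP_{c(u)c(v)},\qquad W_{uv}=A_{uv}\frac{\psi_u\psi_v}{\phi_u\phi_v}M_{c(u)c(v)}\,\xi_{uv},$$

where the $\xi_{uv}$ are independent of $A$ and have distribution function $F$. This is the normalization used in the proofs of PBN. The average degree has order $\lambda:=n\rho$.

**Assumption 1.** The propensities and the proportions $|C_j|/n$ are bounded away from zero and infinity. The empirical law of the types converges weakly to a law $\nu$. Moreover $\lambda/\log n\to\infty$ and $\lambda/n\to0$.

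**Assumption 2.** $F$ is fixed, has mean one, is concentrated on a bounded interval $(0,\eta]$, and satisfies $\mathbb E\log(1/\xi)<\infty$.

Let $\pi_j,\pi^0_j,\tilde\pi_j,\omega_j,\chi_j,\varsigma_j$ be the $\nu$-integrals over $\{c=j\}$ of $1,\phi,\psi,\phi^2,\phi\psi,\psi^2/\phi$, respectively. Put $\Omega=\operatorname{diag}(\omega)$ and $X=\operatorname{diag}(\chi)$, and let $\Omega_n,X_n$ be their versions under the empirical law. For $B\subseteq N$, let $\phi(B)$ be the $K$-vector with entries $\sum_{v\in B\cap C_j}\phi_v$. Define $\psi(B)$ likewise.

### 2.2 The fitted null

Fitting the continuous configuration model to this network replaces $P$, $H$ and $M$, in the limit, by

$$P^0=\frac{P\pi^0(P\pi^0)^\top}{\pi^{0\top}P\pi^0},\qquad H^0=\frac{H\tilde\pi(H\tilde\pi)^\top}{\tilde\pi^\top H\tilde\pi},\qquad M^0_{ij}=\frac{H^0_{ij}}{P^0_{ij}}.$$

The fitted variance parameter tends to

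$$\kappa=\frac{\sum_{i,j}\varsigma_i\varsigma_jP_{ij}\,\mathbb E(M_{ij}\xi-M^0_{ij})^2}{\sum_{i,j}\varsigma_i\varsigma_jP_{ij}(M^0_{ij})^2}.$$

Both claims are part of Lemma 8. Our next assumption is the signal condition of PBN.

**Assumption 3.** The matrix $\mathcal M:=H-H^0$ has positive diagonal entries and negative off-diagonal entries.

Assumptions 1–3 are in force throughout. Since $\mathcal M\tilde\pi=0$, we have

$$(\mathcal Mx)_i=\sum_{j\ne i}|\mathcal M_{ij}|\,\tilde\pi_j\left(\frac{x_i}{\tilde\pi_i}-\frac{x_j}{\tilde\pi_j}\right).\tag{1}$$

Thus $\mathcal M$ is a rescaled graph Laplacian: it is positive semidefinite, with kernel spanned by $\tilde\pi$. Call $x$ *neutral* if it is proportional to $\tilde\pi$, and *decisive* if no coordinate of $\mathcal Mx$ vanishes. For decisive $x$, put

$$C[x]:=\bigcup\{C_j:(\mathcal Mx)_j>0\}.$$

This set is neither empty nor all of $N$, because $\tilde\pi^\top\mathcal Mx=0$.

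## 3. Test statistic and update algorithm

The definitions in this section are those of PBN. Put $\tilde r_{uv}=\min\{1,r_{uv}(\mathbf d)\}$ and $f_{uv}=r_{uv}(\mathbf s)/\tilde r_{uv}$. Let $\hat\kappa=\sum(W_{uv}-f_{uv})^2/\sum f_{uv}^2$, with both sums over edges. For a node $u$ and a nonempty set $B$, define

$$S(u,B)=\sum_{v\in B}W_{uv},\qquad\mu(u,B)=\sum_{v\in B}r_{uv}(\mathbf s),\qquad\sigma(u,B)^2=\sum_{v\in B}r_{uv}(\mathbf s)f_{uv}(1-\tilde r_{uv}+\hat\kappa).$$

The score is $z(u,B)=(S(u,B)-\mu(u,B))/\sigma(u,B)$, and the p-value is $\bar\Phi(z(u,B))$. Fix a level $\alpha\in(0,1/2]$.

> **Update.** $U(B)$ is the set of nodes selected by the Benjamini–Hochberg (1995) procedure at level $\alpha$ from these $n$ p-values.
>
> **Stable community search (SCS).** From a *seed* $B$, compute $U(B),U^2(B),\dots$ until a set repeats. The search *ends at* $D$ if it reaches $D$ and $U(D)=D$.
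>
> **CCME.** For each $u$, form a seed $B_u$ by drawing $d(u)$ nodes with replacement, with probabilities proportional to $(W_{uv}/f_{uv}-1)_+$. Run SCS from every seed and return the distinct nonempty fixed points.

The implementation in PBN also screens out some seeds and outputs, and has a routine for cycles. We omit these. Screening can only shorten the output, and the cycle routine is not called when every search ends at a fixed point.

Two properties of the update are immediate.

- **(U1)** If $z(u,B)<0$, then $u\notin U(B)$.
- **(U2)** If every node of a set $G$ has p-value at most $\alpha|G|/n$, then $G\subseteq U(B)$.

We now ask where SCS ends from an arbitrary seed, and then what this implies for the seeds $B_u$.

## 4. Theoretical results

### 4.1 Basins of attraction of SCS

The behavior of the update depends on $m=\rho|B|$, the order of the expected number of edges from a node into $B$. When $m$ is small, a single edge gives a score of order $m^{-1/2}$. Its normal p-value is exponentially small in $1/m$, although such an edge has probability of order $m$. The update then returns almost the whole neighborhood of $B$, whatever the weights. The matrix $\mathcal M$ takes over only when $m$ is large, and by then the composition of the set has changed.

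To track this, let $\Lambda\asymp\lambda$ be the Perron eigenvalue of $T:=\lambda\Omega_nP$. For a nonempty seed $B$, put

$$m_t(B)=\rho|B|\Lambda^t,\qquad t_B=\min\{t\ge0:m_t(B)\ge1\}.$$

The *profile* $x(B)$ is the probability vector proportional to

$$\psi(B)\quad\text{if }t_B=0,\qquad X(P\Omega)^{t_B-1}P\,\phi(B)\quad\text{if }t_B\ge1.$$

Call $B$ *$L$-nonresonant* if no $m_t(B)$, $t\ge0$, lies in $[1/L,L]$. This is a condition on $|B|$ alone. On a logarithmic scale it excludes a fraction $O(\log L/\log\lambda)$ of the possible sizes.

**Theorem 1.** *For every $\delta>0$ there is a constant $L$ such that w.h.p. the following hold simultaneously for all nonempty $L$-nonresonant seeds $B$.*

1. *If $|(\mathcal Mx(B))_j|\ge\delta$ for all $j$, then SCS ends at $C[x(B)]$ after $O(\log n/\log\lambda)$ updates.*
2. *If $(\mathcal Mx(B))_i\ge\delta$ and $(\mathcal Mx(B))_j\le-\delta$, then $|C_i\setminus U^t(B)|+|C_j\cap U^t(B)|=O(n/\lambda)$ for all $t\ge t_B+2$.*

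The proof is in Appendix A. Because the statement is simultaneous, the seed may depend on the network and on the true labels in any way.

### 4.2 Collapse of small seeds

High powers of $P\Omega$ forget the vector to which they are applied. Let $y^*$ be the positive eigenvector of $P\Omega$, and put $x^*=Xy^*$.

**Theorem 2.** *Suppose $x^*$ is decisive. There are constants $k_0,L$ such that w.h.p. SCS ends at $C[x^*]$ from every $L$-nonresonant seed with $1\le|B|\le n/\lambda^{k_0}$.*

*If $x^*$ is only assumed not to be neutral, there are $k_0,L$ and a block $C_j$ such that w.h.p. every fixed point or cycle member reached from such a seed contains only $O(n/\lambda)$ nodes of $C_j$.*

Theorem 2 applies even to a seed lying wholly inside a community that is lost. Its hypothesis holds for almost every $(P,M)$. Indeed, for fixed $\nu$ and $H$, each coordinate of $\mathcal MXy^*$ is real-analytic in $P$. It is not identically zero, since $P=yy^\top$ gives $y^*\propto y$ for any positive $y$. Nonresonance cannot be dropped; see the remark ending Appendix B.

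### 4.3 Connection to seed expansion and related work

PBN analyze one update from a deterministic set of linear size. Theorem 1 follows the entire search, from seeds as small as one node, at the same lower bound on $\lambda$. Gibbs et al. (2022) study cycling for a damped version of a related search, but do not identify its destination.

Linear recursions for the block composition of growing neighborhoods are well known. They underlie the algorithms of Abbe and Sandon (2015) and the analysis of seed expansion by Kloumann et al. (2017). Our observation is that the multiple-testing update follows such a recursion, and stops at a time set by the density of the network. The last stage of our proof uses a spectral norm bound to contract the error, as is familiar from work on local refinement (Lu and Zhou, 2016). Majority dynamics is another threshold rule studied on block models (Dumitriu et al., 2026), but it has no fitted null and no adaptive threshold.

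## 5. The output of CCME

For $\zeta_{ij}=(\xi M_{ij}/M^0_{ij}-1)_+$, put $\bar\zeta_i=\sum_jP_{ij}\pi^0_j\,\mathbb E\zeta_{ij}/(P\pi^0)_i$. In Sections 5.1–5.3 we assume that the sampling rule for seeds does not degenerate.

**Assumption 4.** $\bar\zeta_i>0$ for every $i$.

The seeds from block $i$ are described by the $K$-vector

$$b_i(j)=P_{ij}\,\mathbb E\big[1-e^{-\zeta_{ij}/\bar\zeta_i}\big].$$

Theorems 3–5 are proved in Appendix B.

### 5.1 Nonresonant degrees

Say that the degree is in *regime* $k=k_n\ge1$ if

$$\Lambda^k/n\to0\qquad\text{and}\qquad\Lambda^{k+1}/n\to\infty.$$

For fixed $k$ this means $n^{1/(k+1)}\ll\lambda\ll n^{1/k}$. We allow $k_n\to\infty$, so degrees down to $\lambda\gg\log n$ are included, provided $n$ stays away from the powers of $\Lambda$.

**Theorem 3.** *Suppose the degree is in regime $k$.*

1. *If $k$ is fixed and $x=X(P\Omega)^{k-1}b_i$ is decisive, then w.h.p. the search from $B_u$ ends at $C[x]$ for every $u\in C_i$.*
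2. *If $x^*$ is decisive, there is a constant $k_1$ such that, whenever $k_n\ge k_1$, w.h.p. CCME returns the single set $C[x^*]$.*

Thus, for almost all parameters satisfying our assumptions, CCME recovers at most one of the $K$ communities in all sufficiently sparse regimes.

### 5.2 Signal in the weights alone

Call the propensities *homogeneous* if there is a law $\nu_0$ such that, in every block, the empirical law of $(\phi_u,\psi_u)$ is within Wasserstein-1 distance $O(n^{-1/4})$ of $\nu_0$. Constant propensities qualify, as do normalized i.i.d. ones. In this case $\pi^0=\tilde\pi=\pi$.

If also $P$ is the all-ones matrix, the profiles in Theorem 3 are neutral for every $k\ge2$. The tie is broken by variances. Define

$$V_i=\frac{\mathbb E\xi^2\,\sum_j\pi_jM_{ij}^2}{(1+\kappa)\sum_j\pi_j(M^0_{ij})^2}.$$

This is the limiting ratio of the true variance of the test statistic to its fitted null variance, for a node of block $i$.

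**Theorem 4.** *Suppose $P$ is the all-ones matrix, the propensities are homogeneous, the support of $F$ is bounded away from zero, and the $V_i$ are not all equal. Then*

$$\bar\Phi(t)=\alpha\sum_i\pi_i\,\bar\Phi\big(t/\sqrt{V_i}\big)\tag{2}$$

*has a unique positive root $t^*$. Put $x^\circ_i=\pi_i\bar\Phi(t^*/\sqrt{V_i})$, and suppose $x^\circ$ is decisive, as it always is when $K=2$. In every regime $k_n\ge2$, w.h.p. CCME returns the single set $C[x^\circ]$.*

That an overdispersed null produces false discoveries is well known (Efron, 2004). Here those discoveries choose the community.

### 5.3 Resonant degrees

At $\lambda\asymp n^{1/(k+1)}$, the search passes through a set into which a typical node has a bounded number of edges. The simulations of PBN, with average degree $\sqrt n$, are at the first of these scales.

For a random pair $(\tau,Z)$ with $\tau=(c,\phi,\psi)\sim\nu$ and $Z$ real, define

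$$t_Z=\inf\{t\ge0:\bar\Phi(t)\le\alpha\,\mathbb P(Z\ge t)\},\qquad x_Z(j)=\mathbb E[\psi;\ c=j,\ Z\ge t_Z].$$

Call the pair *regular* if $t_Z<\infty$, $\mathbb P(Z=t_Z)=0$, and $\bar\Phi(t)<\alpha\mathbb P(Z>t)$ on some interval $(t_Z,t_Z+\varepsilon)$.

**Theorem 5.** *Fix $k\ge1$ and suppose $\lambda^{k+1}/n\to\theta\in(0,\infty)$. Let $u_n\in C_i$ satisfy $\phi_{u_n}\to\phi_0$, and put*

$$\nu^*(d\tau')=\theta\phi_0\,\phi'\,\big((P\Omega)^{k-1}b_i\big)_{c'}\,\nu(d\tau').$$

*Given $\tau\sim\nu$, let $(c_l,\phi_l,\psi_l)$ be the points of a Poisson process of intensity $\phi\phi'P_{cc'}\nu^*(d\tau')$, with independent marks $\xi_l\sim F$. Let*

$$Z=\frac{\sum_l\frac{\psi\psi_l}{\phi\phi_l}M_{cc_l}\xi_l-\int\psi\psi'H^0_{cc'}\,\nu^*(d\tau')}{\Big[(1+\kappa)\int\frac{(\psi\psi')^2}{\phi\phi'}H^0_{cc'}M^0_{cc'}\,\nu^*(d\tau')\Big]^{1/2}}.$$

*If $(\tau,Z)$ is regular and $x_Z$ is decisive, then w.h.p. the search from $B_{u_n}$ ends at $C[x_Z]$.*

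### 5.4 A consistent initialization

By Theorem 1, it suffices to find nearly pure seeds with many more than $n/\lambda$ nodes. These can be obtained by the standard device of spectral initialization (see, e.g., Gao et al., 2017).

Let $\bar d=d_T/n$. Let $\hat\Pi$ be the projection onto the eigenvectors of $W$ with eigenvalue at least $\|W\|\bar d^{-1/4}$. Draw $\lceil\bar d^{1/4}\rceil$ nodes independently and uniformly. For each drawn node $u$, take as a seed the $\lceil n\bar d^{-1/4}\rceil$ nodes $v$ with the largest $\hat\Pi_{uv}$.

**Proposition 6.** *With these seeds, w.h.p. the output is exactly $\{C_1,\dots,C_K\}$.*

The proof is in Appendix C. It needs only Assumptions 1–3, and the procedure does not use $K$.

## 6. Application to the benchmark model

The benchmark of PBN gives $P$ and $M$ off-diagonal entries $1$ and diagonal entries $s_e$ and $s_w$. Take $s_e,s_w\ge1$, not both equal to $1$, with homogeneous propensities and nondegenerate $F$. For $K=2$, Assumptions 3 and 4 then hold. Define

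$$r_1=\frac{b_2(1)}{b_2(2)},\qquad r_{k+1}=\frac{s_e\pi_1r_k+\pi_2}{\pi_1r_k+s_e\pi_2}.\tag{3}$$

**Corollary 7.** *Let $K=2$ and $\pi_1>\pi_2$. Then $0\le r_1\le1/s_e$, and w.h.p. the following hold.*

1. *In regime $1$, CCME returns $C_1$ and $C_2$.*
2. *If $s_e>1$, then $r_k$ increases strictly to a limit above $1$. In regime $k$, CCME returns both communities if $r_k<1$, and only $C_1$ if $r_k>1$.*
3. *If $s_e=1$ and the support of $F$ is bounded away from zero, CCME returns only $C_2$ in every regime $k\ge2$.*

The proof is in Appendix C. For $\pi=(0.6,0.4)$ and $s_e=3$, the recursion sends

$$0\mapsto\tfrac13\mapsto\tfrac57\mapsto\tfrac{59}{57}.$$

Since $0\le r_1\le1/3$, we get $r_2<1<r_4$ for every $s_w$. This is the first example of the introduction. When $s_w=1$ we have $r_1=1/3$, and the transition is at $n^{1/3}$. Part 3 is the second example.

With $K$ blocks of exactly equal size and $s_e>1$, the vector $(P\Omega)^{k-1}b_i$ has a largest coordinate at $i$ and equal coordinates elsewhere. Theorem 3 then gives full recovery in every fixed regime. The collapse is therefore invisible in the symmetric model.

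## 7. Discussion

The fixed-point property proved by PBN holds down to nearly logarithmic degree. For almost all parameters, reaching every community from the seeds of CCME requires polynomial degree, resonances aside. One practical consequence is that a background label from CCME is not evidence that a node belongs to no community.

Some exact ties remain open. These include equal blocks with signal only in the weights and $\lambda\ll\sqrt n$, and equal blocks with $\lambda=n^{o(1)}$. Theorem 5 also leaves out non-regular pairs. Finally, the results are asymptotic. In Theorem 4 the root $t^*$ is large when the $V_i$ are close to one, so the limit may describe only very large networks.

## Appendix A. Proof of Theorems 1–2 and supporting lemmas

Put $\bar W_{uv}=\rho\psi_u\psi_vH_{c(u)c(v)}$ for all $u,v$, and $\Delta=W-\bar W$. The matrix $\bar W$ differs from $\mathbb EW$ only by a diagonal of size $O(\rho)$.

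**Lemma 8.** *W.h.p. the following hold uniformly over nodes $u,v$, blocks $j$ and nonempty sets $B$.*

1. *$\|\Delta\|=O(\sqrt\lambda)$, $\ \|\Delta\mathbf 1_{C_j}\|_\infty=o(\lambda)$, and $|\mathbf 1^\top\Delta\mathbf 1_B|=O\big(|B|\sqrt{\lambda\log(en/|B|)}\big)$.*
2. *$r_{uv}(\mathbf s)\sim\rho\psi_u\psi_vH^0_{c(u)c(v)}$, $\ f_{uv}\sim\frac{\psi_u\psi_v}{\phi_u\phi_v}M^0_{c(u)c(v)}$, and $\hat\kappa=\kappa+o(1)$.*
3. *$\mu(u,B)\asymp\sigma(u,B)^2\asymp\rho|B|$, and*

$$S(u,B)-\mu(u,B)=\rho\psi_u\big(\mathcal M\psi(B)\big)_{c(u)}+(\Delta\mathbf 1_B)_u+o(\rho|B|).\tag{4}$$

*Proof.* We use Corollary 3.12 and Remark 3.13 of Bandeira and van Handel (2016). If a symmetric $n\times n$ matrix $Y$ has independent centered entries bounded by $\sigma_*$, and the variances in each row sum to at most $\sigma^2$, then

$$\mathbb P(\|Y\|\ge5\sigma+t)\le n\exp(-at^2/\sigma_*^2)$$

for a universal $a>0$. Taking $t=\sqrt\lambda$ gives the first bound. The second follows from Bernstein's inequality and a union bound.

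For $|B|=b$, the sum $\mathbf 1^\top W\mathbf 1_B$ has independent bounded terms and variance $O(\lambda b)$. With a large enough constant, the third bound fails with probability at most $2(en/b)^{-2b}$. There are at most $(en/b)^b$ such sets, and $\sum_{b\le n}(en/b)^{-b}\to0$.

Bernstein's inequality also gives $d(u)\sim\lambda\phi_u(P\pi^0)_{c(u)}$ and $s(u)\sim\lambda\psi_u(H\tilde\pi)_{c(u)}$ uniformly. The first two claims of part 2 follow, as does $\tilde r_{uv}=O(\rho)$. Replacing $f_{uv}$ by its limit changes the numerator and denominator of $\hat\kappa$ by $o(n\lambda)$. What remains are sums of independent terms with variance $O(n\lambda)$, so Chebyshev's inequality gives $\hat\kappa\to\kappa$. Part 3 follows from part 2 and $S(u,B)=(\bar W\mathbf 1_B)_u+(\Delta\mathbf 1_B)_u$. ∎

The next lemma describes the search while the set is small.

**Lemma 9.** *Fix a continuous function $g\ge0$ of the type, and $\varepsilon>0$. There is $L$ such that w.h.p., for every nonempty $B$ and every $t\ge1$ with $m_{t-1}(B)\le1/L$,*

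$$\Big|\sum_{v\in U^t(B)}g(\tau_v)-\rho\sum_{v\in N}g(\tau_v)\phi_v\big(PT^{t-1}\phi(B)\big)_{c(v)}\Big|\le\varepsilon|B|\Lambda^t.$$

*Moreover $|U^t(B)|\asymp|B|\Lambda^t$, with constants independent of $\varepsilon$ and $L$.*

*Proof.* Fix $B$, and write $b=|B|$ and $m_s=m_s(B)$. All entries of $T$ have order $\lambda$, so its left Perron vector has comparable entries. Hence $\|T^s\phi(B)\|_1\asymp b\Lambda^s$, and for $s\ge1$ every coordinate has this order.

*Step 1: two explorations.* Given deterministic cutoffs $\epsilon_s$, let $\Gamma_0=B$. Let $\Gamma_{s+1}$ consist of the nodes outside $\Gamma_0\cup\dots\cup\Gamma_s$ that are joined to $\Gamma_s$ by an edge with $\xi>\epsilon_s$. Write $\Gamma^+_s$ for the layers with $\epsilon_s=0$, and $\Gamma^-_s$ for those with $\epsilon_s=m_s^{1/3}$. We analyze each exploration separately.

Let $s<t$. Suppose that, for all $r\le s$, $\phi(\Gamma_r)$ is coordinatewise within a factor $2$ of $T^r\phi(B)$. Then $|\Gamma_r|\asymp b\Lambda^r$, and the explored nodes form a fraction $O(m_s/\lambda)$ of $N$. No pair between $\Gamma_s$ and an unexplored node has been examined. So, conditionally on the layers so far, the unexplored nodes $v$ enter $\Gamma_{s+1}$ independently, with probabilities

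$$\rho\phi_v\big(P\phi(\Gamma_s)\big)_{c(v)}\big\{1+O\big(m_s+F(\epsilon_s)\big)\big\}.$$

Let $h$ be $g$ or one of the functions $\phi\mathbf 1\{c=j\}$. The sum of $h$ over $\Gamma_{s+1}$ has conditional variance $O(b\Lambda^{s+1})$. By Bernstein's inequality, outside an event of conditional probability $n^{-3b}$,

$$\sum_{v\in\Gamma_{s+1}}h(\tau_v)=\rho\sum_{v\in N}h(\tau_v)\phi_v\big(P\phi(\Gamma_s)\big)_{c(v)}+O(e_s)\,b\Lambda^{s+1},\tag{5}$$

where $e_s=m_s+F(m_s^{1/3})+\sqrt{\log n/\Lambda^{s+1}}$. In particular, $\phi(\Gamma_{s+1})=(1+O(e_s))\,T\phi(\Gamma_s)$ coordinatewise.

Once $\Lambda\ge e^3$,

$$\sum_{s<t}e_s\le\frac2L+\sum_{l\ge0}F(L^{-1/3}e^{-l})+o(1).$$

The series tends to zero as $L\to\infty$, because $\mathbb E\log(1/\xi)<\infty$. For large $L$ the accumulated relative error is therefore as small as we wish, and the induction closes. By (5), both $\Gamma_t^+$ and $\Gamma_t^-$ satisfy the estimate of the lemma with $\varepsilon/2$.

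There are at most $n^b$ seeds of size $b$, and $O(\log n)$ steps. So these conclusions hold w.h.p. for all $B$ and $t$ at once.

*Step 2: comparison with the search.* We claim that, on this event and that of Lemma 8,

$$\Gamma^-_s\subseteq U^s(B)\subseteq\Gamma^+_0\cup\dots\cup\Gamma^+_s\qquad(s\le t).\tag{6}$$

Assume this for some $s<t$. A node with no edge into $U^s(B)$ has a negative score, so (U1) gives the next upper inclusion.

For the lower inclusion, note that $\rho|U^s(B)|\asymp m_s$. Each $v\in\Gamma^-_{s+1}$ has $S(v,U^s(B))$ at least a constant times $m_s^{1/3}$, while $\mu$ and $\sigma^2$ are $O(m_s)$. Its p-value is thus at most $\exp(-am_s^{-1/3})$ for a constant $a>0$. Since $|\Gamma^-_{s+1}|/n\asymp m_s\le1/L$, property (U2) applies when $L$ is large. This proves (6).

The layers before $\Gamma^+_t$ contain $O(b\Lambda^{t-1})$ nodes in total, and the lemma follows. ∎

The following lemma describes the search once the set is large.

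**Lemma 10.** *On the event of Lemma 8, the following hold for large $n$ and all $B$.*

1. *Given $\delta>0$, suppose $m=\rho|B|$ exceeds a sufficiently large constant. If $(\mathcal M\psi(B))_i\ge\delta|B|$, then $|C_i\setminus U(B)|=O(n/m)$. If $(\mathcal M\psi(B))_i\le-\delta|B|$, then $|C_i\cap U(B)|=O(n/m)$.*
2. *There are $\varepsilon_0,\delta_0>0$ such that $|C_i\setminus B|+|C_j\cap B|\le\varepsilon_0n$ implies $(\mathcal M\psi(B))_i\ge\delta_0n$ and $(\mathcal M\psi(B))_j\le-\delta_0n$.*
3. *If $D$ is a nonempty proper union of blocks and $|B\triangle D|\le\varepsilon_0n$, then $|U(B)\triangle D|=O(|B\triangle D|/\lambda)$. In particular, $U(D)=D$.*

*Proof.* (1) We have $\|\Delta\mathbf 1_B\|_2^2=O(\lambda|B|)=O(nm)$. So all but $O(n/m)$ nodes satisfy $|(\Delta\mathbf 1_B)_u|\le\delta m\psi_u/3$. In the first case, (4) shows that such nodes of $C_i$ have scores at least a constant times $\sqrt m$. For large $m$ there are at least $|C_i|/2$ of them, and (U2) applies. In the second case their scores are negative, and (U1) applies.

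(2) Apply (1) from Section 2.2 to $x=\psi(B)/n$. All ratios $x_l/\tilde\pi_l$ lie in $[0,1+o(1)]$. The $i$th is at least $1-O(\varepsilon_0)$, and the $j$th is $O(\varepsilon_0)$. Therefore $(\mathcal Mx)_i\ge|\mathcal M_{ij}|\tilde\pi_j-O(\varepsilon_0)$ and $(\mathcal Mx)_j\le-|\mathcal M_{ij}|\tilde\pi_i+O(\varepsilon_0)$.

(3) By part 2, the first term on the right of (4) has absolute value at least $\delta_0\lambda\psi_u$, and is positive exactly on $D$. Write $\Delta\mathbf 1_B=\Delta\mathbf 1_D+\Delta(\mathbf 1_B-\mathbf 1_D)$. The first vector is $o(\lambda)$ in every coordinate. The second has squared norm $O(\lambda|B\triangle D|)$, so it exceeds $\delta_0\lambda\psi_u/3$ in absolute value at only $O(|B\triangle D|/\lambda)$ nodes. All other nodes are classified correctly, by (U1) and (U2). ∎

### A.1 Proof of Theorem 1

Hilbert's projective distance on positive vectors is $d_H(x,y)=\log\max_{i,j}(x_iy_j/x_jy_i)$. Positive diagonal matrices preserve it. By the theorem of Birkhoff (1957), the positive matrix $P$ contracts it by a factor $\vartheta<1$. Hence, for every nonzero $y\ge0$ and every $s\ge0$,

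$$d_H\big((P\Omega_n)^sPy,\,(P\Omega)^sPy\big)\le\frac{d_H(\Omega_n\mathbf 1,\Omega\mathbf 1)}{1-\vartheta}=o(1),\qquad d_H\big((P\Omega)^sPy,\,y^*\big)=O(\vartheta^s).\tag{7}$$

Let $B'=U^{t_B}(B)$. If $t_B=0$, the normalization of $\psi(B')$ is $x(B)$. Otherwise nonresonance gives $m_{t_B-1}(B)<1/L$, and we apply Lemma 9 with $g=\psi\mathbf 1\{c=j\}$ for each $j$. This gives

$$\psi(B')=\lambda^{t_B}X_n(P\Omega_n)^{t_B-1}P\phi(B)+O(\varepsilon)|B|\Lambda^{t_B}.$$

By (7), the normalization of $\psi(B')$ is within $O(\varepsilon)+o(1)$ of $x(B)$.

In both cases $\rho|B'|\asymp m_{t_B}(B)>L$. Choose $\varepsilon$ small in terms of $\delta$, and then $L$ large. Lemma 10(1) shows that $U(B')$ includes or excludes each block with $|(\mathcal Mx(B))_j|\ge\delta$ according to the sign, up to a total of $O(n/L)\le\varepsilon_0n$ nodes.

For part 1, Lemma 10(3) now multiplies the error by $O(1/\lambda)$ at each update. The error vanishes after $O(\log n/\log\lambda)$ updates, and $t_B$ obeys the same bound. For part 2, apply Lemma 10(2) and then Lemma 10(1), with $m\asymp\lambda$. The error on $C_i$ and $C_j$ becomes $O(n/\lambda)\le\varepsilon_0n$, so the argument repeats at every later update. ∎

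### A.2 Proof of Theorem 2

If $|B|\le n/\lambda^{k_0}$, then $t_B\ge k_0-1$ for large $n$. By (7), $x(B)$ is within $O(\vartheta^{k_0})$ of the normalization of $x^*$. If $x^*$ is decisive, take $k_0$ large and apply Theorem 1(1). If $x^*$ is not neutral, $\mathcal Mx^*$ is nonzero and orthogonal to $\tilde\pi$. It therefore has coordinates of both signs, and Theorem 1(2) applies. ∎

## Appendix B. Proof of Theorems 3–5 and supporting lemmas

**Lemma 11.** *For each continuous $g$, w.h.p., uniformly over $i$ and $u\in C_i$,*

$$\sum_{v\in B_u}g(\tau_v)=\lambda\phi_u\int g(\tau')\,\phi'\,b_i(c')\,\nu(d\tau')+o(\lambda).$$

*Proof.* For a neighbor $v\in C_j$ of $u$, put $\zeta_{uv}=(\xi_{uv}M_{ij}/M^0_{ij}-1)_+$. By Lemma 8, its sampling weight is $\zeta_{uv}+o(1)$. Non-neighbors have weight zero. By Bernstein's inequality the weights sum to $d(u)(\bar\zeta_i+o(1))$. Given the network, $v$ is therefore drawn at least once with probability $1-\exp(-\zeta_{uv}/\bar\zeta_i)+o(1)$.

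Apply the bounded-differences inequality to the $d(u)$ draws. Then apply Bernstein's inequality to $\sum_vA_{uv}g(\tau_v)(1-e^{-\zeta_{uv}/\bar\zeta_i})$, whose mean is the stated main term up to $o(\lambda)$. Each deviation is $O(\sqrt{\lambda\log n})=o(\lambda)$ outside an event of probability $n^{-2}$. ∎

The next lemma lets us treat a data-dependent set of sublinear size as if it were fixed.

**Lemma 12.** *Let $\ell_n=o(n)$, and let $g_{u,B}$ be deterministic, uniformly bounded measurable functions. Then, in probability,*

$$\max_{|B|\le\ell_n}\frac1n\Big|\sum_u\big\{g_{u,B}(S(u,B))-\mathbb Eg_{u,B}(S(u,B))\big\}\Big|\to0.$$

*Proof.* The nodes of $B$ contribute $o(1)$. For fixed $B$, the variables $S(u,B)$, $u\notin B$, are independent. By Hoeffding's inequality, a deviation of any fixed size has probability exponentially small in $n$. There are only $e^{o(n)}$ sets. ∎

The argument for the next lemma is standard (cf. Genovese and Wasserman, 2002).

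**Lemma 13.** *Let $B$ be a sequence of random sets. Suppose the empirical law of $(\tau_v,z(v,B))$, $v\in N$, converges weakly in probability to that of a regular pair $(\tau,Z)$, with $x_Z$ decisive. Then w.h.p. SCS from $B$ ends at $C[x_Z]$.*

*Proof.* Let $G_n(t)$ be the fraction of scores that are at least $t$. The update selects the scores at least $\hat t=\min\{t\ge0:\bar\Phi(t)\le\alpha G_n(t)\}$. Passing to subsequences, we may assume almost sure weak convergence.

Any finite limit point $t$ of $\hat t$ satisfies $\bar\Phi(t)\le\alpha\mathbb P(Z\ge t)$, by the portmanteau theorem. So $t\ge t_Z$. For $t$ slightly above $t_Z$, we have $\liminf G_n(t)\ge\mathbb P(Z>t)>\bar\Phi(t)/\alpha$. So $\hat t\le t$ eventually.

Thus $\hat t\to t_Z$. Since $Z$ has no atom there, $\psi(U(B))/n\to x_Z$. Now apply Theorem 1 to the seed $U(B)$, for which $\rho|U(B)|\to\infty$. ∎

### B.1 Proof of Theorem 3

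For $u\in C_i$, Lemma 11 gives

$$|B_u|\asymp\lambda,\qquad\phi(B_u)=\lambda\phi_u(\Omega b_i+o(1)),\qquad\psi(B_u)=\lambda\phi_u(Xb_i+o(1)).$$

Hence $m_t(B_u)\asymp\Lambda^{t+2}/n$. In regime $k$, for any fixed $L$, w.h.p. all the seeds are $L$-nonresonant and have $t_{B_u}=k-1$. For fixed $k$, their profiles converge to the normalization of $X(P\Omega)^{k-1}b_i$. In general, by (7), the profiles are within $O(\vartheta^k)$ of the normalization of $x^*$. Both parts follow from Theorem 1(1). ∎

### B.2 Proof of Theorem 4

Here $P^0$ is the all-ones matrix and $M^0=H^0=M-\mathcal M$. Put $q=\Lambda^k/n$ and $m=\lambda q$. Then $q\to0$, $m\to\infty$, and $m=o(\lambda)=o(\sqrt n)$. Let $B=U^{k-1}(B_u)$, so that $|B|\asymp qn$ by Lemma 9. The estimates below hold w.h.p. uniformly in $u$.

*Step 1: the set is neutral to high precision.* We claim that, for $g=\psi$ and $g=\psi^2/\phi$,

$$\sum_{v\in B\cap C_j}g(\tau_v)=a_g|C_j|\big(1+o(m^{-1/2})\big),\tag{8}$$

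where $a_g\asymp q$ does not depend on $j$.

Run the explorations of Lemma 9 from the seed. Their cutoffs tend to zero and $\xi$ is bounded below, so the two explorations coincide. By (6), $B$ differs from $\Gamma_{k-1}$ in $O(qn/\lambda)$ nodes.

For a fixed seed, given the earlier layers, each unexplored $v$ enters $\Gamma_{k-1}$ independently with probability

$$Q(\phi_v)=1-\prod_{w\in\Gamma_{k-2}}(1-\rho\phi_w\phi_v).$$

The function $Q$ has order $q$ and Lipschitz constant $O(q)$, and does not involve the label. By homogeneity, the conditional mean of the sum of $g$ over $\Gamma_{k-1}\cap C_j$ is $|C_j|\int gQ\,d\nu_0$, up to relative error $O(n^{-1/4}+1/\lambda)=o(m^{-1/2})$.

For $\ell\le qn$, Bernstein's inequality bounds the relative deviation from this mean by $O(\sqrt{\ell/(qn)})=O(\sqrt{\rho\ell}\,m^{-1/2})$, outside an event of probability $2e^{-\ell}$. It remains to choose $\ell$ with $\rho\ell\to0$ that permits a union bound over seeds.

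- If $k\ge3$, take all $e^{O(\lambda\log n)}$ seeds of size $\asymp\lambda$, and let $\ell$ be a large multiple of $\lambda\log n$. Then $\rho\ell\to0$ because $\lambda^3=o(n)$.
- If $k=2$, condition on the edges at $u$. The seed is one of $2^{O(\lambda)}$ subsets of the neighbors of $u$. For each such subset, the nodes other than $u$ still enter $\Gamma_1$ as described. Let $\ell$ be a large multiple of $\lambda$, which also covers the $n$ choices of $u$. Then $\rho\ell\to0$ because $\lambda^2=o(n)$.

This proves (8).

*Step 2: the centering.* Write $a=a_\psi$. By (8) and homogeneity, $\psi(B)=a\,\psi(N)(1+o(m^{-1/2}))$ coordinatewise. Hence $\bar W\mathbf 1_B=a\bar W\mathbf 1\,(1+o(m^{-1/2}))$.

By Lemma 8(1), $\sum_{v\in B}s(v)$ and $s_T$ equal $\mathbf 1^\top\bar W\mathbf 1_B$ and $\mathbf 1^\top\bar W\mathbf 1$ up to relative error

$$O\big(\sqrt{\log(e/q)/\lambda}\big)=O\big(\sqrt{q\log(e/q)}\;m^{-1/2}\big)=o(m^{-1/2}).$$

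Therefore $\mu(v,B)=a\,s(v)+o(\sqrt m)$, and

$$S(v,B)-\mu(v,B)=(\Delta\mathbf 1_B)_v-a(\Delta\mathbf 1)_v+o(\sqrt m).$$

Since $\|a\Delta\mathbf 1\|_2^2=O(q^2\lambda n)=o(mn)$, the middle term is $o(\sqrt m)$ at all but $o(n)$ nodes.

*Step 3: the law of the scores.* For a deterministic set $D$ with $|D|\asymp qn$, the variance of $S(v,D)$ is asymptotic to

$$\sigma_0(v,D)^2:=\rho\,\mathbb E\xi^2\,\frac{\psi_v^2}{\phi_v}\sum_{w\in D}\frac{\psi_w^2}{\phi_w}M_{c(v)c(w)}^2\asymp m.$$

The summands of $S(v,D)$ are independent and bounded. By the Berry–Esseen theorem, $(\Delta\mathbf 1_D)_v/\sigma_0(v,D)$ is asymptotically standard normal, uniformly in $v$ and $D$. Lemma 12 then shows that the empirical law of $(\tau_v,(\Delta\mathbf 1_B)_v/\sigma_0(v,B))$ converges to $\nu\otimes\mathcal N(0,1)$.

By Lemma 8(2) and (8), $\sigma_0(v,B)^2/\sigma(v,B)^2\to V_{c(v)}$ uniformly. With Step 2, the empirical law of $(\tau_v,z(v,B))$ converges to that of $(\tau,Z)$, where $Z\sim\mathcal N(0,V_c)$ given $\tau$.

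*Step 4: the threshold.* Write $\langle Y\rangle=\sum_{i,j}\pi_i\pi_jY_{ij}$, with products inside the brackets taken entrywise. The definition of $\kappa$ gives

$$(1+\kappa)\langle(M^0)^2\rangle=\mathbb E\xi^2\,\langle M^2\rangle-2\langle\mathcal M\cdot M^0\rangle.$$

Now $M^0=yy^\top$ for some vector $y$, and $\mathcal M$ is positive semidefinite. So $\langle\mathcal M\cdot M^0\rangle\ge0$. It follows that the average of the $V_i$, with weights proportional to $\pi_i\sum_j\pi_j(M^0_{ij})^2$, is at least $1$. As the $V_i$ are not all equal, $\max_iV_i>1$.

Let $h(t)$ be the right side of (2) minus the left side. Then $h(0)<0$, $h(t)>0$ for large $t$, and $h(\infty)=0$. Also

$$\frac{h'(t)}{\Phi'(t)}=1-\alpha\sum_i\pi_iV_i^{-1/2}e^{(1-1/V_i)t^2/2}$$

is strictly concave in $t^2$. So $h$ increases on a single interval and decreases elsewhere. It is negative before that interval and positive after it. Hence it has exactly one positive zero $t^*$, where it changes sign.

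The pair $(\tau,Z)$ is therefore regular, with $x_Z=x^\circ$. Apply Lemma 13, choosing for $u$ a node whose search does not end at $C[x^\circ]$, if there is one. ∎

### B.3 Proof of Theorem 5

Let $B=U^{k-1}(B_{u_n})$. If $k\ge2$, then $m_{k-2}(B_{u_n})\asymp1/\lambda\to0$, so Lemma 9 applies. Lemmas 9 and 11 give $\rho\sum_{v\in B}\delta_{\tau_v}\to\nu^*$ weakly in probability. In particular $|B|=O(n/\lambda)=o(n)$.

Consider deterministic sets $D$ with this same limit, and nodes $v$ with $\tau_v\to\tau$. The characteristic function of $S(v,D)$ is

$$\prod_{w\in D\setminus\{v\}}\Big[1+\rho\phi_v\phi_wP_{c(v)c(w)}\Big(\mathbb E\exp\Big\{\mathrm it\,\tfrac{\psi_v\psi_w}{\phi_v\phi_w}M_{c(v)c(w)}\xi\Big\}-1\Big)\Big].$$

Since $\rho\to0$, it converges to that of the Poisson sum $Y$ in the definition of $Z$, given $\tau$. Consequently $n^{-1}\sum_v\mathbb Eg(\tau_v,S(v,D))\to\mathbb Eg(\tau,Y)$ for bounded continuous $g$.

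By Lemma 12, the empirical law of $(\tau_v,S(v,B))$ converges in probability to that of $(\tau,Y)$. By Lemma 8(2), $\mu(v,B)$ and $\sigma(v,B)$ are uniformly close to the centering and scale in the definition of $Z$, evaluated at $\tau_v$. Lemma 13 completes the proof. ∎

**Remark (resonance can reverse the outcome).** Take the two-block benchmark with $\pi_1>\pi_2$ and $s_e>1$, but unweighted: $\phi\equiv\psi\equiv1$, $s_w=1$ and $\xi\equiv1$. Then $\hat\kappa=0$ and $C[x^*]=C_1$. Let $\lambda=n^{o(1)}$. By Lemma 9, a seed of suitable size with composition $x^*$ reaches, after any prescribed number of updates, a set $B$ with the same limiting composition and $\rho|B|\to\epsilon$.

For $v\in C_i$, both $\mu(v,B)$ and $\sigma(v,B)^2$ tend to $\epsilon a_i$, where $a_1/a_2=(P\pi)_1/(P\pi)_2>1$. A single edge into $B$ gives the limiting p-value $p_i=\bar\Phi((1-\epsilon a_i)/\sqrt{\epsilon a_i})$. As $\epsilon\to0$, we have $p_2/p_1=o(\epsilon)$.

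Fix a small $\epsilon$ and take $\alpha=p_1/2$. By Lemma 12, the nodes of $C_2$ with an edge into $B$ form a fraction of order $\epsilon$, and (U2) selects them all. Nodes of $C_1$ need two edges, and only a fraction $O(\epsilon^2)$ have them. By Theorem 1, the search ends at $C_2$.

## Appendix C. Proof of Proposition 6 and Corollary 7

### C.1 Proof of Proposition 6

Both $\mathcal M$ and $H^0$ are positive semidefinite, and $\tilde\pi^\top H^0\tilde\pi>0$. So $H=\mathcal M+H^0$ is positive definite. Thus $\bar W$ has $K$ positive eigenvalues of order $\lambda$, and the rest are zero. The projection onto its range is

$$\Pi_{uv}=\mathbf 1\{c(u)=c(v)\}\,\psi_u\psi_v\Big/\sum_{w\in C_{c(u)}}\psi_w^2.$$

Its within-block entries are at least $a/n$ for some $a>0$.

Since $\|\Delta\|=O(\sqrt\lambda)$, Weyl's inequality shows that $\hat\Pi$ has rank $K$. The theorem of Davis and Kahan (1970) then gives $\|\hat\Pi-\Pi\|_F=O(\|\Delta\|/\lambda)=O(\lambda^{-1/2})$. So all but a fraction $O(\lambda^{-1/2})$ of the rows have squared error at most $1/(n\sqrt\lambda)$. W.h.p. all the drawn rows, of which there are order $\lambda^{1/4}$, have this property, and every block is drawn from.

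In such a row $u$, only $O(n/\sqrt\lambda)$ entries are in error by $a/(2n)$ or more. Hence all selected entries exceed $a/(2n)$, and only $O(n/\sqrt\lambda)$ of them lie outside $C_{c(u)}$. The seed $B$ therefore has $\rho|B|\asymp\lambda^{3/4}\to\infty$, and its profile tends to the coordinate vector of $c(u)$. By Assumption 3 and Theorem 1, its search ends at $C_{c(u)}$. ∎

### C.2 Proof of Corollary 7

Put $w(s)=1+\pi_2^2(s^2-1)/(s\pi_1+\pi_2)^2$, an increasing function of $s\ge1$. Direct calculation gives $H_{11}/H^0_{11}=w(s_es_w)>1$ and $M_{11}/M^0_{11}=w(s_es_w)/w(s_e)\ge1$. The same inequalities hold for block 2. Together with $\mathcal M\pi=0$ and $\mathbb P(\xi>1)>0$, they verify Assumptions 3 and 4.

The entry $M^0_{ij}$ is proportional to $h_ih_j$, where $h_i=(H\pi)_i/(P\pi)_i\in[1,s_w]$. Hence $M_{ii}/M^0_{ii}\ge M_{ij}/M^0_{ij}$ for $j\ne i$, strictly if $s_w>1$. It follows that $b_i(j)/b_i(i)\le1/s_e$, strictly if $s_w>1$. In every case this ratio is less than $1$.

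By homogeneity, $X$ and $\Omega$ are proportional to $\operatorname{diag}(\pi)$. By (1), $C[Xy]$ is $C_1$ when $y_1/y_2>1$, and $C_2$ when $y_1/y_2<1$. Part 1 now follows from Theorem 3.

Multiplication by $P\Omega$ acts on the ratio $y_1/y_2$ by the map in (3). For $s_e>1$ this map is increasing, has a unique positive fixed point, and sends $1$ above $1$. So the fixed point exceeds $1$, and $C[x^*]=C_1$. For seeds from $C_1$, the ratio starts above $1$ and stays there. For seeds from $C_2$ it is $r_k$, which increases strictly to the fixed point. Part 2 follows from Theorem 3(1) for $k<k_1$, and from Theorem 3(2) for larger $k$.

For $s_e=1$,

$$V_i\ \propto\ \frac{\sum_j\pi_jM_{ij}^2}{(M\pi)_i^2}=1+\frac{(s_w-1)^2\pi_1\pi_2}{(1+(s_w-1)\pi_i)^2}.$$

Thus $V_2>V_1$, so $C[x^\circ]=C_2$. Part 3 follows from Theorem 4. ∎

## References

Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *Proceedings of FOCS*.

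Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44, 2479–2506.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society B* 57, 289–300.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society* 85, 219–227.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* 7, 1–46.

Dewaskar, M., Palowitch, J., He, M., Love, M. I. and Nobel, A. B. (2020). Finding groups of cross-correlated features in bi-view data. arXiv:2009.05079.

Dumitriu, I., Ju, M. and Wang, H.-X. (2026). Majority dynamics on assortative sparse stochastic block models. arXiv:2607.24652.

Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. *Journal of the American Statistical Association* 99, 96–104.

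Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. *Journal of Machine Learning Research* 18.

Genovese, C. and Wasserman, L. (2002). Operating characteristics and extensions of the false discovery rate procedure. *Journal of the Royal Statistical Society B* 64, 499–517.

Gibbs, C. P., Fosdick, B. K. and Wilson, J. D. (2022). ECoHeN: a hypothesis testing framework for extracting communities from heterogeneous networks. arXiv:2212.10513.

Kloumann, I., Ugander, J. and Kleinberg, J. (2017). Block models and personalized PageRank. *Proceedings of the National Academy of Sciences* 114, 33–38.

Lancichinetti, A., Radicchi, F., Ramasco, J. J. and Fortunato, S. (2011). Finding statistically significant communities in networks. *PLoS ONE* 6, e18961.

Lu, Y. and Zhou, H. H. (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

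Palowitch, J., Bhamidi, S. and Nobel, A. B. (2018). Significance-based community detection in weighted networks. *Journal of Machine Learning Research* 18. arXiv:1601.05630.

Wilson, J. D., Wang, S., Mucha, P. J., Bhamidi, S. and Nobel, A. B. (2014). A testing based extraction algorithm for identifying significant communities in networks. *Annals of Applied Statistics* 8, 1853–1891.
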